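# UNDERDAMPED LANGEVIN DESCENT–ASCENT REALIZES EVERY COMPACT PATTERN OF LOCAL STABILITY AND INSTABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a bilinear game, underdamped mean-field Langevin descent–ascent is stable exactly when the product of the temperature and the two frictions exceeds the squared coupling. We show that general smooth games have no such threshold. Given any two disjoint compact sets of temperatures and friction pairs, we construct one smooth, compactly supported payoff whose equilibrium is locally exponentially stable on the first set and exponentially unstable on the second. The equilibrium is always the standard Gaussian. The dimension depends on the two sets, but dimension one suffices when the players share a friction. In particular, raising a common friction can destroy and restore stability arbitrarily many times. The construction does not control the size or the rank of the payoff.

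## 1 INTRODUCTION

Mean-field Langevin descent–ascent (MFL–DA) seeks a mixed Nash equilibrium of an entropy-regularized zero-sum game by letting both players run noisy gradient dynamics (Domingo-Enrich et al., 2020). Under mild assumptions, the overdamped version is locally stable at every temperature and coupling strength (Wang & Chizat, 2026; Seo et al., 2026).

Anonymous (2026) showed that inertia changes this. For the payoff $x^\top By$, the underdamped dynamics are exponentially stable if and only if $\tau\gamma_x\gamma_y>\|B\|_{\rm op}^2$, where $\tau$ is the temperature and $\gamma_x,\gamma_y$ are the frictions. That paper also exhibits instability for a bounded payoff close to a bilinear one, with one-dimensional strategies and a common friction.

The threshold suggests that each game has a single stability boundary, and that more friction or a higher temperature always helps. One might hope to extend it to bounded smooth games by replacing $\|B\|_{\rm op}$ with a suitable constant. This leads to our question:

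*Which regions of temperatures and frictions can be the stability region of a smooth game?*

We show that, on compact sets, every pattern occurs. The reason is that a law has more modes than its mean. Each Hermite mode responds to a force in a way that depends slightly differently on the friction. A payoff can combine these differences into an approximation of any continuous function of the parameters, amplify the result, and feed it back.

Our contributions are the following:

- We realize any two disjoint compact sets of triples $(\tau,\gamma_x,\gamma_y)$ as stable and unstable parameters of one smooth, compactly supported payoff, in a dimension depending on the sets (Thm. 1). Both conclusions are local and hold for the nonlinear dynamics.
- For a common friction, we achieve this in dimension one (Thm. 2). The set of stabilizing frictions can therefore have arbitrarily many components (Cor. 1).
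- We show that compactness cannot be dropped. Every nonzero game in our class is stable at weak coupling, unstable at strong coupling, and stable at large common friction (Prop. 1).

## 2 RELATED WORK

**Mean-field Langevin dynamics.** For displacement-convex minimization, underdamped dynamics give accelerated entropy decay (Lu, 2026; Monmarché, 2026). For games, overdamped MFL–DA can oscillate away from its equilibrium (Mourrat & Pillaud-Vivien, 2026), although the equilibrium is locally stable. The closest work is Anonymous (2026), whose bilinear diagram has a single monotone boundary. We know of no earlier example in this setting with several transitions in a common friction. Cormier (2022) gave a Volterra determinant criterion for local stability of McKean–Vlasov equations with nondegenerate noise. Our Lemma 1 is a kinetic, finite-rank version of it.

**Stability regions of linear systems.** Unequal damping can destabilize mechanical systems (Krechetnikov & Marsden, 2007), and general parametrized linear systems can have disconnected stability regions (Gryazina & Polyak, 2006). Our design freedom is narrower. We choose only a zero-sum payoff, and each friction acts identically on all coordinates of its player.

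**Borrowed tools.** Step 1 of Sec. B.2 adapts the lossless approximation of dissipative systems (Sandberg et al., 2011), with the temperature as the Laplace variable. The one-way links in Sec. D.2 follow the reservoir engineering of Metelmann & Clerk (2015). Amplification along a chain is a standard non-normal effect (Trefethen & Embree, 2005). The sign argument in Lemma 2 is in the spirit of Penrose (1960), and the passage to nonlinear instability is in that of Grenier (2000).

## 3 NOTATION AND PROBLEM SETTING

### 3.1 Notation

Write $\theta=(\tau,\gamma_x,\gamma_y)\in(0,\infty)^3$ and $\zeta=1/(1+\tau)$. Let $\mathbb H=\{\operatorname{Re}s\ge0\}$, and let $\mathbb H_+$ be its closed upper quadrant. The Laplace transform of $\psi$ is $\hat\psi(s)=\int_0^\infty e^{-st}\psi(t)\,dt$. For a player with friction $\gamma$, define $c$ and $g$ by
$$c''+\gamma c'+\tau c=0,\qquad c(0)=1,\quad c'(0)=0,\qquad g=-c'/\tau .$$
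We add a player index when needed. Constants are uniform over the compact parameter set under consideration.

### 3.2 Problem setting

Let $\mathcal G_d$ be the class of payoffs
$$K(x,y)=f_x(x)^\top Nf_y(y),\qquad x,y\in\mathbb R^d,$$
where $N$ is a real matrix. The vector-valued features $f_x,f_y$ are smooth, compactly supported, and have mean zero under $\gamma^0=\mathcal N(0,I_d)$. We consider
$$\min_\rho\max_\sigma\ \iint K\,d\rho\,d\sigma+\tau D_{\rm KL}(\rho\mid\gamma^0)-\tau D_{\rm KL}(\sigma\mid\gamma^0).$$
These games satisfy Assumptions 1–3 of Anonymous (2026). For every $\tau$, the unique equilibrium is $(\gamma^0,\gamma^0)$. The direct underdamped dynamics are
$$\begin{aligned}dX&=V\,dt,& dV&=\big(-\gamma_xV-\tau X-\nabla f_x(X)^\top N\,\mathbb Ef_y(Y)\big)dt+\sqrt{2\gamma_x\tau}\,d\mathcal B^x,\\ dY&=W\,dt,& dW&=\big(-\gamma_yW-\tau Y+\nabla f_y(Y)^\top N^\top\mathbb Ef_x(X)\big)dt+\sqrt{2\gamma_y\tau}\,d\mathcal B^y.\end{aligned}\tag{1}$$
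Let $\mu_t,\nu_t$ be the two position–velocity laws, and set
$$\mu^\star=\gamma^0\otimes\mathcal N(0,\tau I_d),\qquad \mathcal D_t=W_2(\mu_t,\mu^\star)+W_2(\nu_t,\mu^\star).$$

**Definition 1.** The game is *stable at* $\theta$ if there are $\delta,\eta,C>0$ such that $\mathcal D_0\le\delta$ implies $\mathcal D_t\le Ce^{-\eta t}\mathcal D_0$ for all $t\ge0$. It is *unstable at rate* $\Lambda>0$ if there are $r,C>0$ such that, for every $T>0$, some solution satisfies $\mathcal D_0\le Ce^{-\Lambda T}$ and $\mathcal D_T\ge r$.

## 4 STABILITY DIAGRAMS OF THE DIRECT DYNAMICS

We first reduce stability to the zeros of a determinant. Let $\bar X,\bar Y$ be the stationary position processes for $K=0$. Define
$$k_x(t)=g_x(t)\,\mathbb E\big[\nabla f_x(\bar X_t)\nabla f_x(\bar X_0)^\top\big],$$
define $k_y$ analogously, and put
$$k=\operatorname{diag}(k_x,k_y),\qquad \mathsf N=\begin{pmatrix}0&N\\-N^\top&0\end{pmatrix},\qquad \Delta(s,\theta)=\det\big(I+\hat k(s)\mathsf N\big).\tag{2}$$

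**Lemma 1** (Determinant criterion). *Let $K\in\mathcal G_d$. If $\Delta(\cdot,\theta)$ has no zero in $\mathbb H$, the game is stable at $\theta$. If it has a zero with $\operatorname{Re}s>\Lambda>0$, the game is unstable at rate $\Lambda$.*

The proof is in Sec. A.1. Our main results are proved in Sec. D.

**Theorem 1** (Two frictions). *Let $S,U\subset(0,\infty)^3$ be disjoint compact sets, and let $\Lambda>0$. There are $d\ge1$ and $K\in\mathcal G_d$ such that the game is stable at every $\theta\in S$ and unstable at rate $\Lambda$ at every $\theta\in U$.*

**Theorem 2** (Common friction). *If, in addition, $S\cup U\subset\{\gamma_x=\gamma_y\}$, one can take $d=1$.*

**Corollary 1.** *Fix $\tau>0$ and finitely many disjoint compact intervals of common frictions, each labelled stable or unstable. Some $K\in\mathcal G_1$ obeys all the labels. In particular, the number of components of the set of stabilizing frictions is unbounded over $\mathcal G_1$.*

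**Remark 1.** Rescaling time by $\sqrt B$ turns the payoff $BK$ at $\theta$ into the payoff $K$ at $(\tau/B,\gamma_x/\sqrt B,\gamma_y/\sqrt B)$. Both theorems therefore also hold for the friction–coupling diagram $(\gamma_x,\gamma_y,B)$ at a fixed temperature.

**Remark 2.** Cor. 1 needs both inertia and modes beyond the mean. The overdamped dynamics of the same games are locally exponentially stable in $\chi^2$-divergence at every temperature (Wang & Chizat, 2026, Thm. 1.2). For a deterministic heavy-ball flow with common friction, each eigenvalue $z$ of the game Jacobian contributes a factor $s^2+\gamma s+z$. This factor is stable exactly when $\gamma^2\operatorname{Re}z>(\operatorname{Im}z)^2$, a condition that persists as $\gamma$ increases.

The next result, proved in Sec. A.2, shows that stability cannot be prescribed on arbitrary noncompact sets.

**Proposition 1** (Forced regimes). *Let $0\ne K\in\mathcal G_d$.*

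1. *For fixed $\theta$, the game $BK$ is stable for all small $B>0$, and unstable at a positive rate for all large $B$.*
2. *For fixed $\tau$, the game $K$ is stable for all sufficiently large $\gamma_x=\gamma_y$.*

## 5 CONSTRUCTION OF THE GAMES

Fix $S,U,\Lambda$ and put $\Theta=S\cup U$. We say that a function $\Delta(s,\theta)$ *fits* if it has no zero in $\mathbb H$ for $\theta\in S$, and has a zero with $\operatorname{Re}s>\Lambda$ for each $\theta\in U$. By Lemma 1, it suffices to find a game whose determinant fits.

### 5.1 Networks of Hermite modes

The pair $(\bar X_0,\bar X_t)$ is Gaussian with correlation $c(t)$. By Mehler's formula, the features $\mathrm{He}_n(x_a)/\sqrt{n\,n!}$, for distinct pairs of degree $n$ and coordinate $a$, make $\hat k$ diagonal. Its entries are
$$\chi_n(s)=\int_0^\infty e^{-st}g(t)c(t)^{n-1}dt,\qquad \text{in particular}\quad \chi_1(s)=\frac1{s^2+\gamma s+\tau}.$$
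Let $\Phi(z)=\int_0^\infty te^{-t^2/2-zt}dt$. The following is proved in Sec. B.1.

**Lemma 2** (Mode responses). *Neither $\chi_n$ nor $\Phi$ takes a value in $(-\infty,0]$ on $\mathbb H$. Moreover, uniformly on $\mathbb H\times\Theta$:*

1. *for fixed $n$, $1/\chi_n(s)=s^2+\gamma s+O(1)$;*
2. *as $n\to\infty$, $n\tau\chi_n(s)-\Phi(s/\sqrt{n\tau})\to0$.*

Since $\Phi(0)=1$, modes of very high degree respond almost instantaneously. They will let us simulate self-interactions and temperature-dependent couplings.

A *network* is a finite set of nodes, each with a player and a degree, together with a matrix $M(\tau)$ that is a polynomial in $\zeta$ with real coefficients. Let $\chi$ be the diagonal matrix of node responses. Let $\Sigma$ be diagonal, with $+1$ on $x$-nodes and $-1$ on $y$-nodes. The network is *admissible* if
$$\Sigma M\ \text{is symmetric},\qquad M(\tau)+M(\tau)^*\succeq0\quad\text{for }\operatorname{Re}\tau\ge0.\tag{3}$$
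Our networks have the form $M=M_0+E$, where $M_0$ is a constant positive diagonal matrix of *loads*. The second condition then follows from
$$\sup_{|\zeta|\le1}\big\|M_0^{-1/2}EM_0^{-1/2}\big\|_{\rm op}\le1.\tag{4}$$

**Proposition 2** (Realization). *Suppose an admissible network uses each pair (player, degree) at most $d$ times, and $\det(I+\chi M)$ fits. Then the determinant of some $K\in\mathcal G_d$ fits.*

The proof is in Sec. B.2.

### 5.2 Reading the parameters

We work near a large frequency $\Omega$ and write $s=i\Omega+\lambda$. Finite differences across degrees isolate powers of the friction, as shown in Sec. C.1.

**Lemma 3** (Reading the friction). *Fix $J$. For each even $j\in[0,J]$ and each $\Omega\ge1$, there are real polynomials $\beta_{j1},\dots,\beta_{j,2J+1}$, bounded by $C\Omega^{5J+2}$ on $|\zeta|\le1$, such that*
$$\sum_n\beta_{jn}(\zeta)\chi_n(s)=(1-\zeta)^{2J}\gamma^j+O\big((1+|\lambda|)^{J+1}/\Omega\big)$$
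*for $s\in\mathbb H$ with $|\lambda|\le\Omega/2$. The polynomials do not depend on the friction.*

By the Weierstrass theorem, there are $J$ and real polynomials $p_{jj'}$ such that
$$P(\theta)=(1-\zeta)^{4J}\sum_{j,j'\le J\text{ even}}p_{jj'}(\zeta)\gamma_x^j\gamma_y^{j'}$$
satisfies
$$|P|\le\tfrac12\ \text{ on }S,\qquad P>\cosh(\gamma_x+2\Lambda)\ \text{ on }U.\tag{5}$$
Indeed, first approximate by a polynomial in $(\zeta,\gamma_x^2,\gamma_y^2)$, which fixes $J$. Then approximate each coefficient divided by $(1-\zeta)^{4J}$. Set
$$\alpha_{nn'}=\sum_{j,j'}p_{jj'}\beta_{jn}\beta_{j'n'},\qquad \Pi=\sum_{n,n'}\alpha_{nn'}\chi_n^x\chi_{n'}^y .$$
For Thm. 2, we instead choose $P=(1-\zeta)^{2J}\sum_jp_j(\zeta)\gamma^j$ satisfying (5), and set $\alpha_n=\sum_jp_j\beta_{jn}$ and $\Pi=\sum_n\alpha_n\chi_n$.

In both cases, with $q=10J+5$,
$$\sup_{|\zeta|\le1}|\alpha|\le C\Omega^{q-1},\qquad |\Pi-P|\le C(1+|\lambda|)^q/\Omega\quad\text{on }\mathbb H_+\times\Theta.\tag{6}$$
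For $|\lambda|\le\Omega/2$, the second bound follows from Lemma 3. For larger $|\lambda|$, it follows from the first.

### 5.3 Amplification and feedback

The coefficients $\alpha$ are too large for (4). We therefore attenuate $\Pi$ and recover its size with a chain of $m=8q+4$ resonant modes. We detune the chain at Chebyshev nodes, so that the choice (5) works whatever the value of $m$.

Let $T_m$ be the Chebyshev polynomial, and write
$$Q(w)=T_m(w/m)=C_m^{-1}\prod_{j=1}^m(w-\omega_j).$$
Define the attenuation $\varepsilon$ and the gain $G$ by
$$\varepsilon=\Omega^{-q},\qquad \varepsilon^4G^{m-1}=C_m\Omega^m.\tag{7}$$
Then $G=o(\Omega^{3/2})$, because $(m+4q)/(m-1)<3/2$.

**Lemma 4** (Chebyshev loop). *Suppose that $A_j=s^2+\gamma_xs+\Omega^2-\Omega\omega_j+O(1)$ on $\mathbb H_+\times\Theta$, for $1\le j\le m$. Then $|A_j|\ge\Omega(1+|\lambda|)/C$ for large $\Omega$. Suppose also that $F_\Omega$ is holomorphic in $s$ and that, uniformly on $\mathbb H_+\times\Theta$,*
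$$F_\Omega=1-C_m\,e_\Omega\,\big(\Pi+O(1/\Omega)\big)\prod_{j=1}^m\frac{\Omega}{A_j}+o(1),\tag{8}$$
*where $e_\Omega$ is uniformly bounded and tends to $1$ uniformly for bounded $\lambda$. Then, for large $\Omega$, $F_\Omega$ has no zero in $\mathbb H_+$ for $\theta\in S$, and has a zero with $\operatorname{Re}s>\Lambda$ for each $\theta\in U$.*

The proof is in Sec. C.2. It remains to build admissible networks with determinants of this form. With a common friction, symmetry between the players gives exact one-way links. With two frictions, we use auxiliary modes to cancel the backward links.

## 6 CONCLUSION

The bilinear threshold has no monotone counterpart for smooth, compactly supported games, since every compact pattern of local stability and instability occurs. Our payoffs are large and finely tuned, so the results leave room for sufficient conditions stated through norms of $K$. We make no claim about global convergence on $S$. We also leave open whether Thm. 1 holds in a fixed dimension, and how many stability windows a payoff of given size can have.

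## A PROOFS FOR THE STABILITY CRITERION

### A.1 Proof of Lemma 1

We use the Paley–Wiener theorem (Gripenberg et al., 1990, Ch. 2, Thm. 4.1). It states that a matrix kernel $\mathsf K\in L^1(\mathbb R_+)$ with $\det(I+\hat{\mathsf K})\ne0$ on $\mathbb H$ has a resolvent in $L^1$. Consequently, if $e^{-bt}\mathsf K\in L^1$ and the determinant has no zero on $\operatorname{Re}s\ge b$, then
$$\sup_{[0,T]}e^{-bt}|z|\le C\sup_{[0,T]}e^{-bt}|z+\mathsf K*z|,\tag{9}$$
with $C$ independent of $T$. We take $\mathsf K=k\mathsf N$.

**Driven dynamics.** Put $z(t)=(\mathbb Ef_x(X_t),\mathbb Ef_y(Y_t))$, so that $|z(t)|\le C\mathcal D_t$. From time $t_0$ on, replace $z$ in the forces of (1) by a locally bounded input $y(t)$. Choose $a>0$ such that both linear flows are $O(e^{-at})$. Synchronous coupling with the stationary processes gives
$$\mathcal D_t\le Ce^{-a(t-t_0)}\mathcal D_{t_0}+C\int_{t_0}^te^{-a(t-r)}|y(r)|\,dr.\tag{10}$$

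Let $\mathsf P_t$ be the linear semigroup of the $x$-player. Then $\nabla_v\mathsf P_tf_x=g_x(t)\mathsf P_t\nabla f_x$. Writing $u$ for the $x$-block of $\mathsf Ny$, Itô's formula gives
$$\mathbb Ef_x(X_t)=\mathbb E\,\mathsf P_{t-t_0}f_x(X_{t_0},V_{t_0})-\int_{t_0}^tg_x(t-r)\,\mathbb E\big[(\mathsf P_{t-r}\nabla f_x)(X_r,V_r)\nabla f_x(X_r)^\top\big]u(r)\,dr .$$
The function $\mathsf P_tf_x$ has zero $\mu^\star$-mean and Lipschitz constant $O(e^{-at})$. The bracket is a uniformly Lipschitz function of $(X_r,V_r)$, so replacing $\mu_r$ by $\mu^\star$ changes its expectation by $O(\mathcal D_r)$. The same holds for the other player. Hence
$$\Big|z(t)+\int_{t_0}^t\mathsf K(t-r)y(r)\,dr\Big|\le Ce^{-a(t-t_0)}\mathcal D_{t_0}+C\int_{t_0}^te^{-a(t-r)}\mathcal D_r|y(r)|\,dr.\tag{11}$$

**Stability.** The function $\Delta$ is holomorphic for $\operatorname{Re}s>-a$ and tends to $1$ at infinity in $\operatorname{Re}s\ge-a/2$. It therefore has no zero on $\operatorname{Re}s\ge-\eta$ for some $\eta\in(0,a/2)$.

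Take $t_0=0$ and $y=z$, and set $Z_T=\sup_{[0,T]}e^{\eta t}|z|$. By (10), $\mathcal D_t\le Ce^{-\eta t}(\mathcal D_0+Z_T)$ on $[0,T]$. Then (9) and (11) give
$$Z_T\le C\mathcal D_0+C(\mathcal D_0+Z_T)Z_T .$$
Since $Z_T$ is continuous and $Z_0\le C\mathcal D_0$, we obtain $Z_T\le C'\mathcal D_0$ for all $T$ when $\mathcal D_0$ is small.

**Instability.** There are finitely many zeros with $\operatorname{Re}s\ge\Lambda$. Let $s_0$ be a rightmost one, and put $b=\operatorname{Re}s_0>\Lambda$. Choose a unit null vector $\xi$ of $I+\hat{\mathsf K}(s_0)$ with $|\operatorname{Re}\xi|\ge1/2$. For small $\delta>0$, put
$$\ell(t)=\delta\operatorname{Re}(e^{s_0(t-T)}\xi),\qquad E(t)=\delta e^{b(t-T)} .$$
Then $\ell(t)+\int_{-\infty}^t\mathsf K(t-r)\ell(r)\,dr=0$.

Choose $t_0<0$ with $E(t_0)\le E(0)^2$. Start at equilibrium at time $t_0$, use the input $y=\ell$ until time $0$, and use $y=z$ afterwards. For $t\ge0$, this is a solution of (1).

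As long as $|y|\le2E$, (10) gives $\mathcal D_t\le CE(t)$. Subtracting the equation for $\ell$ from (11) yields, for $t\ge0$,
$$|(z-\ell)+\mathsf K*(z-\ell)|(t)\le CE(t)^2+CE(t_0)\le C'E(t)^2 .$$
Applying (9) with exponent $2b$ gives $|z-\ell|\le C_1E^2$, where $C_1$ is independent of $T,t_0,\delta$.

Fix $\delta\le1/(4C_1)$. Then $|z-\ell|\le E/4$ up to time $T$, so the condition $|y|\le2E$ persists by continuity. Thus $|z(T)|\ge\delta/4$, while $\mathcal D_0\le Ce^{-bT}$. Since $|z(T)|\le C\mathcal D_T$, the claim follows. ∎

### A.2 Proof of Prop. 1

For small $B$, we have $B\|\hat k\mathsf N\|_{\rm op}<1$ on $\mathbb H$, and Lemma 1 gives stability.

For large $B$, choose linearly independent features. Then $k(t)=t\Gamma+o(t)$ with $\Gamma\succ0$, and $\|k(t)\|\le Ct$. Dominated convergence gives
$$\det\big(I+B\hat k(\sqrt Bz)\mathsf N\big)\to\det(I+\Gamma\mathsf N/z^2)$$
locally uniformly on $\operatorname{Re}z>0$. The matrix $\Gamma\mathsf N$ is similar to a nonzero real skew-symmetric matrix, so it has a nonzero imaginary eigenvalue. The limit therefore has a zero with $\operatorname{Re}z>0$, and Hurwitz's theorem applies.

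For a common friction, Mehler's formula gives $k=g\sum_{n\ge1}c^{n-1}\Gamma_n$, with summable matrices $\Gamma_n\succeq0$ independent of $\gamma$. As $\gamma\to\infty$, both $c(\gamma t)$ and $\gamma g(\gamma t)$ tend to $e^{-\tau t}$ for $t>0$. For large $\gamma$ we have $g\ge0$ and $\int g=1/\tau$, so the second convergence also holds in $L^1$. Hence, uniformly on $\mathbb H$,
$$\hat k(z/\gamma)\to k_0(z):=\sum_n\frac{\Gamma_n}{z+n\tau}.$$
Suppose $v+k_0\mathsf Nv=0$, and put $u=\mathsf Nv$. Skew-symmetry gives $\operatorname{Re}u^*k_0u=-\operatorname{Re}u^*v=0$. Thus $\Gamma_nu=0$ for all $n$, and so $v=0$. The limiting determinant has no zero and tends to $1$ at infinity, so it is bounded away from zero. Lemma 1 finishes the proof. ∎

## B PROOFS FOR THE NETWORK REALIZATION

### B.1 Proof of Lemma 2

Take $\phi=c^n$ or $\phi=e^{-t^2/2}$, and set $h=\widehat{-\phi'}=1-s\hat\phi$. Then $h=n\tau\chi_n$ or $h=\Phi$, respectively.

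The Fourier transform of $c(|t|)$ is $2\gamma\tau/((\tau-\omega^2)^2+\gamma^2\omega^2)>0$. By convolution, that of $c(|t|)^n$ is positive too. In both cases, therefore,
$$\operatorname{Im}h(i\omega)=-\omega\int_0^\infty\phi(t)\cos(\omega t)\,dt<0\qquad(\omega>0).$$
On $[0,\infty)$ we have $h>0$, because $\phi<1$ for $t>0$. Also $h\to0$ at infinity. The maximum principle gives $\operatorname{Im}h<0$ in the open first quadrant, and conjugate symmetry proves the first assertion.

Since $gc^{n-1}=t-\gamma t^2/2+O(t^3)$, integration by parts gives $\chi_n=s^{-2}-\gamma s^{-3}+O(|s|^{-4})$. This proves item 1 for large $|s|$. For bounded $s$, it follows from $\chi_n\ne0$ and compactness.

For item 2, there are $t_0,\delta>0$, uniform on $\Theta$, such that $c$ is positive and decreasing on $[0,t_0]$ and $|c|\le1-\delta$ afterwards. The total variation of $c^n$ thus lies between $1$ and $1+Cn(1-\delta)^{n-1}$. Along any sequence of parameters in $\Theta$,
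$$-\frac d{du}\,c\big(u/\sqrt{n\tau}\big)^n\to ue^{-u^2/2}$$
pointwise. The $L^1$ norms converge as well, so Scheffé's lemma gives convergence in $L^1$. Taking Laplace transforms proves item 2. ∎

### B.2 Proof of Prop. 2

We repeatedly use the following consequence of compactness and Hurwitz's theorem. Suppose $\Delta$ fits, no $\Delta(\cdot,\theta)$ vanishes identically, and $\Delta_l\to\Delta$ uniformly on compact subsets of $\mathbb H\times\Theta$. Suppose also that there is an $R$ such that $\Delta_l$ has no zero with $|s|\ge R$ for all large $l$. Then $\Delta_l$ fits for large $l$. All our determinants are jointly continuous and holomorphic in $s$.

**Step 1: a zero-sum network with instantaneous nodes.** Let $H(\xi)\succeq0$ be the Hermitian part of $M(i\xi)$, and let $N_0$ be the skew-symmetric part of $M(\infty)$. For real $\tau>0$,
$$M(\tau)=N_0+\frac2\pi\int_0^\infty\operatorname{Re}\frac{H(\xi)}{\tau-i\xi}\,d\xi,\tag{12}$$
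where the real part is taken entrywise. This identity is elementary for the constant term of $M$, and is Cauchy's formula for each positive power of $\zeta$. The integrand is $O(\xi^{-2})$.

Because $\Sigma M$ is symmetric, $N_0$ links only nodes of different players. For the same reason, the $xx$ and $yy$ blocks of $H$ are real and its other blocks are imaginary. Hence $H(\xi)$ is a sum of terms $(u+iv)(u+iv)^*$, with $u$ real and supported on $x$-nodes, and $v$ real and supported on $y$-nodes. Each such term satisfies
$$\operatorname{Re}\frac{(u+iv)(u+iv)^*}{\tau-i\xi}=(u\ \ v)\begin{pmatrix}\tau&-\xi\\\xi&\tau\end{pmatrix}^{-1}(u\ \ v)^\top .$$
Riemann sums in (12) therefore approximate $M$, uniformly on $\Theta$, by
$$\widetilde M=N_0+L(\tau I+N_1)^{-1}L^\top,$$
where $N_1$ is skew-symmetric with $2\times2$ diagonal blocks. Since $\chi$ is bounded and vanishes at infinity, $\det(I+\chi\widetilde M)$ fits for a sufficiently accurate sum.

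Add one *instantaneous* node, with response $1/\tau$, for each column of $L$. Assign the columns $u$ to player $y$ and the columns $v$ to player $x$. The matrix
$$\mathsf N=\begin{pmatrix}N_0&L\\-L^\top&N_1\end{pmatrix}$$
is skew-symmetric and links only different players. After reordering the nodes, it has the form in (2). With $\mathsf X=\operatorname{diag}(\chi,\tau^{-1}I)$, a Schur complement gives
$$\det(I+\mathsf X\mathsf N)=\det(I+N_1/\tau)\det(I+\chi\widetilde M).$$
This determinant fits.

**Step 2: removing instantaneous nodes one at a time.** Replace the response $1/\tau$ of one such node by $h/\tau$. The determinant becomes $a(s,\theta)+b(s,\theta)h$, with $a,b$ bounded.

As $|s|\to\infty$, all non-instantaneous responses vanish uniformly. Principal minors of a real skew-symmetric matrix are nonnegative, so the limits of $a$ and $b$ satisfy $a_\infty\ge1$ and $b_\infty\ge0$. The compact set $\Phi(\mathbb H)\cup\{0\}$ avoids $(-\infty,0)$. Consequently,
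$$\inf_{z\in\mathbb H,\ \theta\in\Theta}|a_\infty+b_\infty\Phi(z)|>0 .$$

Now take $h=n\tau\chi_n$, with the friction of that node's player. By Lemma 2, $a+bh$ has no zero with $|s|\ge R$ for all large $n$, where $R$ is independent of $n$. On compact sets, $h\to1$. The determinant therefore still fits for a large, unused degree $n$. Fix this degree and repeat with the next instantaneous node.

**Step 3: compact support.** Every response is now a positive constant multiple of some $\chi_n$, and each pair (player, degree) is used at most $d$ times. The determinant is thus (2) for suitably scaled Hermite features on $\mathbb R^d$.

Approximate these features in $H^1(\gamma^0)$ by smooth, compactly supported functions with mean zero. This is done by cutting off and subtracting a small multiple of a fixed bump. By Cauchy–Schwarz, the kernels $k$ converge in $L^1$, uniformly on $\Theta$. The determinants converge uniformly on $\mathbb H\times\Theta$, and their limit tends to $1$ at infinity. They therefore eventually fit. ∎

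## C PROOFS FOR THE FEEDBACK LOOP

### C.1 Proof of Lemma 3

For $0\le p\le2J$, put
$$\psi_p=\frac{g\,(2(1-c)/\tau)^p}{(2p+1)!}.$$
Then $\tau^p\hat\psi_p$ is a fixed real linear combination of $\chi_1,\dots,\chi_{p+1}$. Since $g=t+O(t^2)$ and $2(1-c)/\tau=t^2(1-\gamma t/3+O(t^2))$,
$$\psi_p(t)=\frac{t^{2p+1}}{(2p+1)!}\sum_{l\ge0}a_l(p)t^l .$$
Here $a_l$ is a polynomial in $p$ of degree $l$, with leading coefficient $(-\gamma/3)^l/l!$.

All derivatives of $\psi_p$ decay exponentially. Writing $(x)_l$ for the rising factorial, integration by parts gives
$$\hat\psi_p(s)=\sum_{l\le j}a_l(p)\,(2p+2)_l\,s^{-2p-2-l}+O(|s|^{-2p-3-j}).$$
Taylor expansion around $i\Omega$, for $|\lambda|\le\Omega/2$, yields
$$(i\Omega)^{2p+2}\hat\psi_p(s)=\sum_{l+r\le j}\frac{a_l(p)\,(2p+2)_{l+r}\,(-\lambda)^r}{r!\,(i\Omega)^{l+r}}+O\Big(\frac{(1+|\lambda|)^{j+1}}{\Omega^{j+1}}\Big).$$
The $(l,r)$ term has degree at most $2l+r$ in $p$. This is less than $2j$ unless $(l,r)=(j,0)$. Taking the $2j$-th finite difference in $p$ therefore gives
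$$\sum_{p=0}^{2j}(-1)^p\binom{2j}{p}(i\Omega)^{2p+2}\hat\psi_p(s)=\frac{(2j)!}{j!}\Big(\frac{-2\gamma}{3i\Omega}\Big)^j+O\Big(\frac{(1+|\lambda|)^{j+1}}{\Omega^{j+1}}\Big).$$

For even $j$, solving for $\gamma^j$ produces real coefficients of size $O(\Omega^{j+2p+2})=O(\Omega^{5J+2})$. Finally, multiply by $(1-\zeta)^{2J}$ and use
$$\tau^{-p}(1-\zeta)^{2J}=\zeta^p(1-\zeta)^{2J-p}.\qquad∎$$

### C.2 Proof of Lemma 4

The roots of $s^2+\gamma_xs+\Omega^2-\Omega\omega_j$ are $-\gamma_x/2\pm i(\Omega+O(1))$. A point of $\mathbb H_+$ has distance at least $(1+|\lambda|)/C$ from the upper root and at least $\Omega/2$ from the lower one. This proves the bound on $A_j$.

Put $w=i(2\lambda+\gamma_x)$. For bounded $\lambda$, we have $A_j/\Omega\to w-\omega_j$ uniformly. Everywhere on $\mathbb H_+$, we have $\prod_j|\Omega/A_j|\le C(1+|\lambda|)^{-m}$. Since $m>q$, (6) and (8) give
$$\sup_{\mathbb H_+\times\Theta}\Big|F_\Omega-\Big(1-\frac{P(\theta)}{Q(w)}\Big)\Big|\to0 .$$

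Let $\theta\in S$. Since $|P|\le1/2$, every solution of $Q(w)=P$ is real, whereas $\operatorname{Im}w\ge\gamma_x$. The function $1-P/Q$ tends to $1$ at infinity, so it is bounded away from zero uniformly on $S$.

Let $\theta\in U$, and put $b=\operatorname{arccosh}P>\gamma_x+2\Lambda$. Since $4$ divides $m$,
$$Q\big(im\sinh(b/m)\big)=\cos(m\pi/2-ib)=P .$$
The limit therefore vanishes at $\lambda=(m\sinh(b/m)-\gamma_x)/2>\Lambda$. Hurwitz's theorem and compactness of $U$ finish the proof. ∎

## D PROOFS OF THE MAIN THEOREMS

By Lemma 1 and Prop. 2, it suffices to construct admissible networks that fit. Their determinants are conjugate symmetric in $s$, so we work on $\mathbb H_+$. Since $\chi$ is invertible there, we may study $\det(\chi^{-1}+M)$.

Chain nodes are indexed by $j=1,\dots,m$ and have loads $\Omega^2-\Omega\omega_j$. Sensor nodes have degrees $n=1,\dots,2J+1$ and loads $\varepsilon$. Put
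$$R_n=(1/\chi_n+\varepsilon)^{-1}=\chi_n+O(\varepsilon).$$
Recall from (6) that $\varepsilon|\alpha|\le C/\Omega$. All unspecified matrix entries are zero, and $\Omega$ is large.

### D.1 Proof of Thm. 2

Give chain node $j$ the degree $2J+1+j$. Define a matrix $\widetilde M$ with the above loads and the off-diagonal entries
$$\widetilde M_{j+1,j}=G,\qquad \widetilde M_{\text{sensor }n,\ \text{chain }m}=-\varepsilon,\qquad \widetilde M_{\text{chain }1,\ \text{sensor }n}=\varepsilon^3\alpha_n(\zeta).$$
It satisfies (4), because $G=o(\Omega^2)$.

Give each player one copy of all these nodes, and set
$$M=\frac12\begin{pmatrix}\widetilde M+\widetilde M^\top&\widetilde M-\widetilde M^\top\\\widetilde M-\widetilde M^\top&\widetilde M+\widetilde M^\top\end{pmatrix}.$$
Then $\Sigma M$ is symmetric. Passing to sums and differences of the two copies is an orthogonal change of basis that turns $M$ into $\widetilde M\oplus\widetilde M^\top$. The network is therefore admissible. Since the frictions agree, this change of basis leaves the response matrix unchanged. The network determinant is thus $\det(I+\chi\widetilde M)^2$, with $\chi$ here denoting one copy.

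The diagonal chain entries of $\chi^{-1}+\widetilde M$ are
$$A_j=1/\chi_{2J+1+j}+\Omega^2-\Omega\omega_j,$$
which have the form required in Lemma 4 by Lemma 2. Every nontrivial directed cycle passes through the whole chain and exactly one sensor. Such a cycle has odd length $m+1$, and no two are disjoint. The Leibniz formula and (7) give
$$\frac{\det(\chi^{-1}+\widetilde M)}{\prod_jA_j\prod_nR_n^{-1}}=1-\frac{\varepsilon^4G^{m-1}\sum_n\alpha_nR_n}{\prod_jA_j}=1-C_m\big(\Pi+O(1/\Omega)\big)\prod_j\frac\Omega{A_j}.$$
By Lemma 4, the determinant fits. Each player uses each degree once, so Prop. 2 applies with $d=1$. ∎

### D.2 Proof of Thm. 1

**Step 1: complex couplings.** We will build $\widetilde M=M_1+iM_2$ such that $\Sigma\widetilde M$ is Hermitian for real $\tau$. Duplicate every node within its own player, and set
$$M=\begin{pmatrix}M_1&-M_2\\M_2&M_1\end{pmatrix}.$$
This real matrix satisfies the symmetry condition in (3). Its determinant factors as
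$$\det(I+\chi\widetilde M)\det\big(I+\chi(M_1-iM_2)\big)=\det(I+\chi\widetilde M)^2,$$
because $M_1-iM_2=\Sigma\widetilde M^\top\Sigma$. It therefore suffices to study $\widetilde M$.

**Step 2: one-way links.** All chain nodes now belong to player $x$ and have degree one. For $\iota\in\{x,y\}$, put $a_\iota=s^2+\gamma_\iota s+\tau$, and let $A_j=a_x+\Omega^2-\Omega\omega_j$.

Choose a smooth function $\varphi\ge0$ supported in $[1/2,3/2]$, symmetric about $1$, with $\pi\varphi(1)=1$. Its transform
$$\Xi(z)=\int\frac{\varphi(\kappa)}{z+\kappa}\,d\kappa$$
extends to a bounded Lipschitz function on the closed upper half-plane, with $\Xi(-1+i0)=-i$. On $\mathbb H_+$ we have $\operatorname{Im}a_\iota\ge0$. Hence
$$\Xi(a_\iota/\Omega^2)=-i+O(\varpi),\qquad \varpi:=\min\{1,(1+|\lambda|)/\Omega\}.$$

For fixed $\Omega$, the values $a_\iota/\Omega^2$ stay a positive distance from $[-3/2,-1/2]$. We can therefore choose a Riemann sum, with $\kappa_l\in[1/2,3/2]$, $p_l\ge0$ and $\sum_lp_l\le C$, such that
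$$\Xi_\iota:=\sum_l\frac{p_l}{a_\iota/\Omega^2+\kappa_l}=-i+O(\varpi)\qquad\text{on }\mathbb H_+\times\Theta.\tag{13}$$

For each link $(j,j+1)$, let $v_\pm=e_j\pm e_{j+1}$ and $b_l=\frac12\Omega\sqrt{Gp_l}$. Add the following couplings:

- Set $\widetilde M_{j+1,j}=iG/2$ and $\widetilde M_{j,j+1}=-iG/2$.
- For each $l$, add an $x$-node of degree one and load $\Omega^2\kappa_l$. Its column on the chain is $b_lv_+$, and its row is $b_lv_+^\top$.
- For each $l$, add a $y$-node of degree one and load $\Omega^2\kappa_l$. Its column on the chain is $b_lv_-$, and its row is $-b_lv_-^\top$.

The diagonal entries $a_\iota+\Omega^2\kappa_l$ of the added nodes do not vanish on $\mathbb H$. Eliminating these nodes by a Schur complement contributes
$$-\tfrac G4\Xi_xv_+v_+^\top+\tfrac G4\Xi_yv_-v_-^\top=\tfrac{iG}2\big(e_je_{j+1}^\top+e_{j+1}e_j^\top\big)+O(G\varpi).$$
The chain block thus becomes a tridiagonal matrix $Z$ with
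$$Z_{jj}=A_j+O(G\varpi),\qquad Z_{j+1,j}=iG+O(G\varpi),\qquad Z_{j,j+1}=O(G\varpi).$$

By the lower bound in Lemma 4 and $G=o(\Omega^{3/2})$,
$$\frac{G\varpi}{|A_j|}\le\frac{CG}{\Omega^2}\to0,\qquad \frac{|Z_{j+1,j}Z_{j,j+1}|}{|A_jA_{j+1}|}\le\frac{CG^2}{\Omega^3}\to0 .$$
Every principal minor of $Z$ is therefore $1+o(1)$ times the corresponding product of the $A_j$, uniformly on $\mathbb H_+\times\Theta$.

Let $\mathsf H$ be the $2\times2$ submatrix of $Z^{-1}$ on the indices $\{1,m\}$. The cofactor formula for tridiagonal matrices shows that $\mathsf H_{11}$, $\mathsf H_{mm}$, $\mathsf H_{1m}$ and $\mathsf H_{1m}\mathsf H_{m1}$ are bounded. Since $4$ divides $m$, it also gives
$$\mathsf H_{m1}=-\frac{\prod_jZ_{j+1,j}}{\det Z}=\frac{iG^{m-1}e_\Omega}{\prod_jA_j},\tag{14}$$
where $e_\Omega$ is bounded and tends to $1$ uniformly for bounded $\lambda$.

**Step 3: closing the loop.** Add $x$-sensors, indexed by $n$, and $y$-sensors, indexed by $n'$. Below, $1$ and $m$ denote the ends of the chain. Set
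$$\widetilde M_{1,n}=i\varepsilon=-\widetilde M_{n,1},\qquad \widetilde M_{n,n'}=\varepsilon^2\alpha_{nn'}=-\widetilde M_{n',n},\qquad \widetilde M_{n',m}=\varepsilon=-\widetilde M_{m,n'}.$$
This completes $\widetilde M$, and $\Sigma\widetilde M$ is Hermitian.

After normalization by the loads, the four kinds of coupling have the following operator norms on $|\zeta|\le1$:

- direct chain links: $O(G/\Omega^2)$;
- links to the nodes added in Step 2: $O(\sqrt G/\Omega)$;
- chain–sensor links: $O(\sqrt\varepsilon/\Omega)$;
- sensor–sensor links: $O(1/\Omega)$.

All tend to zero, so the real matrix $M$ satisfies (4) and the network is admissible.

The sensor block of $\chi^{-1}+\widetilde M$ is $\operatorname{diag}(R^{-1})+O(\varepsilon/\Omega)$, so it has a bounded inverse. By the Neumann series, the $(n,n')$ entry of that inverse is
$$-\varepsilon^2\big(\alpha_{nn'}\chi_n^x\chi_{n'}^y+O(1/\Omega)\big).$$
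Eliminating the sensors adds to $Z$ a $2\times2$ matrix $\mathsf T$ on the indices $\{1,m\}$, with
$$\|\mathsf T\|=O(\varepsilon^2),\qquad \mathsf T_{1m}=i\varepsilon^4\big(\Pi+O(1/\Omega)\big).$$

Up to factors that do not vanish on $\mathbb H_+$, the determinant $\det(\chi^{-1}+\widetilde M)$ therefore equals
$$\det(I_2+\mathsf T\mathsf H)=1+\operatorname{tr}(\mathsf T\mathsf H)+\det\mathsf T\det\mathsf H=1+\mathsf T_{1m}\mathsf H_{m1}+o(1).$$
By (7) and (14), this has the form (8). Lemma 4 shows that the network fits for large $\Omega$. Fix such an $\Omega$, and let $d$ be the largest multiplicity of a pair (player, degree). Prop. 2 and Lemma 1 complete the proof. ∎
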